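\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cI}{{\mathcal I}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{diag}

\title[A sharp quantitative Heppes theorem]{An asymptotically sharp quantitative Heppes theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much of the total variation distance between a $k$-point distribution on $\RR^d$ and an arbitrary distribution survives in projections that are fixed in advance. If $h$ is a proper divisor of $d$, the least number of $h$-dimensional projections that always retain a fraction $1-\varepsilon$ of the distance is $\frac{d}{\varepsilon h}\log_2k+O(\log\log k)$. The upper bound sharpens the quantitative Heppes theorem of Fraiman, Moreno and Ransford. It holds for almost all subspaces of any dimensions, and also for explicit rational ones.
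\end{abstract}

\keywords{Discrete tomography, Entropy, Heppes theorem, Random projections, Stability, Total variation distance}
\subjclass[2020]{60E05, 60E15, 62E10, 94A17}

\maketitle

\section{Introduction}

When data are replaced by a few of their projections, distributions that were easy to tell apart may become hard to tell apart. For testing and classification, the natural measure of this effect is the loss of total variation distance. In this article we determine the worst possible loss, to leading order, when one of the two distributions has finite support and the projections are chosen without knowledge of either.

By the theorem of Cram\'er and Wold \cite{CW}, a probability measure $P$ on $\RR^d$ is determined by its projections $P_H$ onto all lines $H$. R\'enyi \cite{Re} and Heppes \cite{He} showed that $k+1$ suitable subspaces are enough to single out a measure with $k$ atoms. Fraiman, Moreno and Ransford \cite[Theorem 2.1]{FMR} turned this into an inequality.

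\begin{theorem}\label{T:FMR}
Suppose that the subspaces $H_1,\dots,H_{k+1}$ of $\RR^d$ satisfy $H_i^\perp\cap H_j^\perp=\{0\}$ for $i\neq j$. If $P,Q$ are Borel probability measures on $\RR^d$ and $Q$ is supported on at most $k$ points, then
\begin{equation}\label{E:FMR}
d_{TV}(P,Q)\le\sum_{j} d_{TV}(P_{H_j},Q_{H_j}).
\end{equation}
\end{theorem}

This guarantees only that some projection keeps a fraction $1/(k+1)$ of the distance. The number of subspaces is large, as is pointed out in \cite[\S3.3]{FMR}. Also, all but one of them must have dimension at least $d/2$.

For uniqueness, better counts are known. Multisets of $k$ points are distinguished from one another by any $(d-1)k+1$ lines in general position, and more than $(d-1)\log_2k$ lines are needed (see \cite{HSW,DWTLB}). Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS} discovered that, in the plane, almost any $O(\log k\log\log k)$ lines suffice. Lester and S{\o}rensen \cite{LS}, building on lemmas of Hair and Sahai, obtained $O(d\log k\log\log k)$ in $\RR^d$. For lattice sets, Alpers \cite{Al} proved that X-rays in any $(3+o(1))\sqrt k$ directions suffice. All of these statements concern exact equality of projections.

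We prove an asymptotically optimal form of the inequality \eqref{E:FMR} itself (Theorem~\ref{T:main}). For almost every choice of $m$ subspaces of dimension $h$, it reads
\begin{equation}\label{E:intro}
\frac1m\sum_{j=1}^m d_{TV}(P_{H_j},Q_{H_j})\ge\Bigl(1-\frac{d\,\Lambda_k}{hm}\Bigr)d_{TV}(P,Q),
\qquad \Lambda_k\sim\log_2k,
\end{equation}
simultaneously for all $k$, all $Q$ supported on at most $k$ points and all Borel $P$. The same inequality holds for an explicit sequence of rational subspaces. When $h$ is a proper divisor of $d$, no choice of subspaces gives a better leading constant, even if the average is replaced by a maximum (Theorem~\ref{T:number}). For lines, the lower bound thus has the constant $d$, in place of the $d-1$ given by the classical cube construction. We also find the best constant under the hypothesis of Theorem~\ref{T:FMR} alone (Proposition~\ref{P:all}). It shows that some further assumption on the subspaces is needed in \eqref{E:intro}.

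Section~\ref{S:variants} states the inequalities and derives the main one from an entropy bound, which is proved in Section~\ref{S:entropy}. Optimality is the subject of Section~\ref{S:number}. Section~\ref{S:appl} gives two consequences, for classification and for discrete tomography.

\section{Sharp variants of the quantitative Heppes theorem}\label{S:variants}

We write $d_{TV}(P,Q):=\sup_B|P(B)-Q(B)|$, the supremum being over Borel sets. The orthogonal projection onto a subspace $H$ is $\pi_H$, and $P_H:=P\circ\pi_H^{-1}$. Logarithms are to base $2$, $\Ent(X)$ is the Shannon entropy of $X$, and $|\mu|$ is the total mass of a positive measure $\mu$.

For finite measures $\mu,\nu$ on $\RR^d$, with $\nu$ finitely supported, define the \emph{overlap}
\[
o_H(\mu,\nu):=\sum_E\min\{\mu(E),\nu(E)\},
\]
where $E$ runs through the cosets of $H^\perp$. For probability measures we have $d_{TV}(P_H,Q_H)=1-o_H(P,Q)$.

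The inequalities of this section are homogeneous in $P-Q$. If $P\ne Q$, we may therefore replace $P$ and $Q$ by the normalized positive and negative parts of $P-Q$, which does not enlarge their supports. So in the proofs we may assume that
\begin{equation}\label{E:singular}
P(T)=0,\quad\text{where $T$ is the support of $Q$},
\end{equation}
and hence that $d_{TV}(P,Q)=1$.

\subsection{The main inequality}\

For $j=1,\dots,m$, let $H_j$ be the row space of a real $h_j\times d$ matrix $G_j$, where $1\le h_j\le d$. We call the family $H_1,\dots,H_m$ \emph{admissible} in each of the following two cases.
\begin{itemize}
\item[(G)] The entries of $G_1,\dots,G_m$, taken together, are algebraically independent over $\QQ$.
\item[(E)] For some prime $p\ge d$,
\[
(G_j)_{il}=l^{\,i-1}p^{-W_{(j-1)d+l}},\qquad\text{where } W_r:=(1!)^2+(2!)^2+\dots+(r!)^2 .
\]
\end{itemize}
In both cases $\dim H_j=h_j$. Independent uniformly distributed subspaces satisfy (G) almost surely, since they are the row spaces of independent Gaussian matrices.

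\begin{theorem}\label{T:main}
Let $H_1,\dots,H_m$ be admissible, and put $\Lambda_k:=\log\bigl(8k\log(2k)\bigr)$. Let $Q$ be a probability measure on $\RR^d$ supported on at most $k$ points. Then every Borel probability measure $P$ on $\RR^d$ satisfies
\begin{equation}\label{E:main}
\Bigl(\sum_{j=1}^m h_j-d\,\Lambda_k\Bigr)d_{TV}(P,Q)\le\sum_{j=1}^m h_j\,d_{TV}(P_{H_j},Q_{H_j}).
\end{equation}
If $P$ is supported on at most $n$ points, then $\Lambda_k$ may be replaced by $\log(2\sqrt{kn})$.
\end{theorem}

The theorem rests on an entropy inequality. Let $X$ be a random variable with finite range $S$. A \emph{sub-coupling} for $X$ is a positive measure on $S\times S$ whose two marginals are both dominated by the law of $X$.

\begin{proposition}\label{P:entropy}
Let $H_1,\dots,H_m$ be admissible, and let $X$ be a random vector in $\RR^d$ with finite range. For each $j$, let $\omega_j$ be a sub-coupling for $X$ that is carried by the pairs $(x,x')$ with $x-x'\in H_j^\perp\setminus\{0\}$. Then
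\[
\sum_{j=1}^m h_j|\omega_j|\le d\,\Ent(X).
\]
\end{proposition}

This is proved in Section~\ref{S:entropy}. We use it in the following form.

\begin{lemma}\label{L:overlap}
Let $H_1,\dots,H_m$ and $X$ be as in the proposition. If $\mu,\nu$ are positive measures with disjoint supports and $\mu+\nu$ is dominated by the law of $X$, then
\[
2\sum_{j=1}^m h_j\,o_{H_j}(\mu,\nu)\le d\,\Ent(X).
\]
\end{lemma}

\begin{proof}
Let $\gamma_j$ be the sum of the measures $(\mu|_E\otimes\nu|_E)/\max\{\mu(E),\nu(E)\}$ over the cosets $E$ of $H_j^\perp$ with $\mu(E)\nu(E)>0$. Its mass is $o_{H_j}(\mu,\nu)$, and its marginals are dominated by $\mu$ and $\nu$ respectively. Apply Proposition~\ref{P:entropy}, taking for $\omega_j$ the sum of $\gamma_j$ and its image under $(x,x')\mapsto(x',x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Assume \eqref{E:singular}. We must show that $\sum_jh_j\,o_{H_j}(P,Q)\le d\,\Lambda_k$.

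Suppose that $\mu,\nu$ are nonzero finite measures with disjoint supports, of sizes at most $n$ and $k$. Let $X$ have law proportional to $\mu+\nu$. Conditioning on which of the two supports contains $X$, we get $|\mu+\nu|\Ent(X)\le|\mu|\log(2n)+|\nu|\log(2k)$. Hence Lemma~\ref{L:overlap}, after normalization, gives
\begin{equation}\label{E:finite}
\sum_jh_j\,o_{H_j}(\mu,\nu)\le\frac d2\Bigl(|\mu|\log(2n)+|\nu|\log(2k)\Bigr).
\end{equation}
This proves the last assertion of the theorem.

For general $P$, put $\ell:=\log(2k)\geq1$, $\theta:=1/(k\ell)$ and $n:=\lceil k\ell^2\rceil$. Let $\mu$ be the empirical measure of $n$ independent observations from $P$, and let $\nu:=Q+\theta\sum_{x\in T}\delta_x$. Their supports are almost surely disjoint. Since $\log(2n)\le\ell+1+2\log\ell$ and $|\nu|\le1+1/\ell$, inequality \eqref{E:finite} yields
\begin{equation}\label{E:sample}
\sum_jh_j\,o_{H_j}(\mu,\nu)\le d(\ell+1+\log\ell)\quad\text{almost surely}.
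\end{equation}

Let $E$ be a coset of $H_j^\perp$ that meets $T$, and put $\sigma:=\min\{P(E),Q(E)\}$. Then $\nu(E)\ge\sigma+\theta$. Also $\mu(E)$ stochastically dominates a variable $\beta$ such that $n\beta$ is binomial with parameters $n,\sigma$. Since $(y-\theta)_+\le y^2/(4\theta)$ for all real $y$,
\[
\EE\min\{\mu(E),\nu(E)\}\ge\EE\bigl(\beta-(\beta-\sigma-\theta)_+\bigr)
\ge\sigma-\frac{\sigma}{4n\theta}\ge\Bigl(1-\frac1{4\ell}\Bigr)\sigma .
\]
We sum over $E$ and use \eqref{E:sample}. As $(1-\frac1{4\ell})^{-1}\le1+\frac1{3\ell}$ and $\ell+1+\log\ell\le3\ell$, we obtain
\[
\sum_jh_j\,o_{H_j}(P,Q)\le d(\ell+2+\log\ell)=d\,\Lambda_k.\qedhere
\]
\end{proof}

\textbf{A numerical illustration.}
Take $k=10^6$ and admissible subspaces of a common dimension $h\ge d/2$, for instance random lines in the plane. Here $\Lambda_k<27.4$. So \eqref{E:FMR} holds with $56$ subspaces in place of $10^6+1$. With $548$ subspaces, the projections keep on average at least $90\%$ of $d_{TV}(P,Q)$, whatever $P$ and $Q$ may be.

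\subsection{The best constant under Heppes' condition}\

Theorem~\ref{T:FMR} is the case $m=k+1$ of the next result.

\begin{proposition}\label{P:all}
Let $m>k$, and suppose that $H_1,\dots,H_m$ satisfy $H_i^\perp\cap H_j^\perp=\{0\}$ for $i\ne j$. Then, for $P,Q$ as in Theorem~\ref{T:main},
\[
(m-k)\,d_{TV}(P,Q)\le\sum_{j=1}^m d_{TV}(P_{H_j},Q_{H_j}).
\]
For all $m>k\ge1$, equality occurs for some lines in $\RR^2$ and some $P\ne Q$.
\end{proposition}

\begin{proof}
Assume \eqref{E:singular}. As in \cite{FMR}, a point $x\notin T$ lies in $T+H_j^\perp$ for at most $k$ values of $j$, because each vector $x-y$ with $y\in T$ lies in at most one $H_j^\perp$. Therefore
\[
\sum_jo_{H_j}(P,Q)\le\sum_jP(T+H_j^\perp)\le k,
\]
which is the required inequality.

For equality we adapt the classical example of the regular $2m$-gon. Let its vertices be $e^{i\pi a/m}$, and let $H_j$ be the line through $0$ and $e^{i\pi(2j-1)/(2m)}$. Reflection in $H_j$ sends vertex $a$ to vertex $2j-1-a$. So each coset of $H_j^\perp$ that contains a vertex contains exactly one even and one odd vertex. Take $P$ uniform on the $m$ even vertices and $Q$ uniform on $k$ of the odd ones. Then $o_{H_j}(P,Q)=k/m$ for every $j$.
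\end{proof}

\section{An entropy inequality for projections}\label{S:entropy}

We now prove Proposition~\ref{P:entropy}. Its model is the entropy form of the edge-isoperimetric inequality for the cube, which follows from Han's inequality \cite{Ha}. The sub-couplings are weighted versions of the matchings used in \cite{MPS,LS}, and the idea of choosing algebraically independent directions comes from \cite{MPS}. Valuations have been applied to X-rays, in a different way, in \cite{Al}.

We shall expand the coordinates of $X$ in digits and cut the expansions into shorter and shorter blocks. A nonnegative potential, initially at most $d\Ent(X)$, decreases with every cut. Each $\omega_j$ accounts for a decrease of about $h_j|\omega_j|$.

\subsection{A truncated entropy}\

All random variables in this section have finite range. Let $\eta(t):=-t\log t-(1-t)\log(1-t)$, and put $g(t):=\eta(\min\{t,1/2\})$ for $t\ge0$. The function $g$ is concave and nondecreasing, and $\min\{1,2t\}\le g(t)\le 1$. Define
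\[
\err(X):=1-\max_x\PP(X=x),\qquad c(X):=g(\err(X)).
\]
As with entropy, $c(X\mid Z)$ denotes the average of $c$ over the conditional laws of $X$ given $Z$. If $A$ is a function of $X$, then $c(A)\le c(X)$.

Let $\omega$ be a sub-coupling for $X$. For a function $A$ of $X$, we write $A,A'$ for its values at the two points of a pair. If $A\ne A'$, then one of these differs from a fixed most likely value of $A$. Hence
\begin{equation}\label{E:move}
\omega(A\ne A')\le\min\{1,2\err(A)\}\le c(A).
\end{equation}
Sub-couplings can be conditioned. If $Z$ is a function of $X$, then the restriction of $\omega$ to $\{Z=Z'=z\}$, divided by $\PP(Z=z)$, is a sub-coupling for the law of $X$ given $Z=z$.

\begin{lemma}\label{L:c}
Let $A,Y$ be functions of $X$, let $Z$ be a function of $A$, and let $\omega$ be a sub-coupling for $X$. Then:
\begin{itemize}
\item[(a)] $c(Y)\le\Ent(Y)$, and $c(Y\mid Z)-c(Y\mid A)\le\Ent(Y\mid Z)-\Ent(Y\mid A)$;
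\item[(b)] $c(X)-c(A)\le c(X\mid Z)-c(A\mid Z)$;
\item[(c)] $\omega(Z=Z',\,A\ne A',\,Y\ne Y')\le c(A\mid Z)+c(Y\mid Z)-c(A,Y\mid Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Y$ have law $\rho$ on a finite set $S$. We claim that
\begin{equation}\label{E:var}
\Ent(Y)-c(Y)=\min\Bigl\{\sum_y\rho(y)\log\frac1{f(y)}:\ f\colon S\to[0,1],\ \sum_yf(y)\le2\Bigr\}.
\end{equation}
Put $a:=\err(Y)$. The case $a=0$ is trivial. If $a\ge1/2$, then by Gibbs' inequality the sum is at least $\Ent(Y)-1$, with equality for $f=2\rho$. If $0<a<1/2$, let $y_0$ be the most likely value and put $b:=f(y_0)$. By Gibbs' inequality on $S\setminus\{y_0\}$, the sum is at least
\[
\Ent(Y)-\eta(a)-(1-a)\log b-a\log(2-b).
\]
Here $(1-a)\log b+a\log(2-b)\le a\log(b(2-b))\le0$. So the sum is at least $\Ent(Y)-\eta(a)$, with equality when $f(y_0)=1$ and $f=\rho/a$ elsewhere. This proves \eqref{E:var}.

It follows that $\Ent-c$ is a nonnegative concave function of the law. Each law of $Y$ given $Z$ is a mixture of laws of $Y$ given $A$, and (a) follows.

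(b) Every value of $Z$ makes a nonnegative contribution to the right side. If $\err(A)\ge1/2$, the left side vanishes. Otherwise put $\alpha:=\err(A)$, let $z_0$ be the value of $Z$ at the most likely value of $A$, and put $\zeta:=\PP(Z=z_0)$. Let $1-\beta$ be the largest probability of a value of $X$ at which $Z=z_0$. Then $\beta\ge\err(X)\ge\alpha$. The contribution of $z_0$ is
\[
\zeta\, g\Bigl(1-\frac{1-\beta}\zeta\Bigr)-\zeta\, g\Bigl(1-\frac{1-\alpha}\zeta\Bigr)
=\int_\alpha^\beta g'\Bigl(1-\frac{1-t}\zeta\Bigr)\,dt .
\]
The argument of $g'$ lies in $[0,t]$, and $g'$ is nonincreasing. So the integral is at least $g(\beta)-g(\alpha)\ge c(X)-c(A)$.

(c) By conditioning, we may suppose that $Z$ is constant. Let $a\le b$ be the numbers $\err(A),\err(Y)$ in increasing order. By \eqref{E:move}, the left side is at most $\min\{1,2a\}$. Since $\err(A,Y)\le a+b$ and $g$ is concave, the right side is at least
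\[
g(a)+g(b)-g(a+b)\ge2g(a)-g(2a).
\]
It remains to check that $2g(a)-g(2a)\ge\min\{1,2a\}$. For $a\ge1/2$ there is equality. For $a\le1/4$ the inequality reads $\eta(2a)+2a\le2\eta(a)$, which is subadditivity of entropy for the indicators of two disjoint events of probability $a$. On $[1/4,1/2]$ the difference of the two sides is $2\eta(a)-1-2a$, which is concave and is nonnegative at both endpoints.
\end{proof}

These three properties combine into the estimate for a single cut.

\begin{lemma}\label{L:cut}
Under the hypotheses of Lemma~\ref{L:c},
\begin{multline*}
\omega(Z=Z',\,A\ne A',\,Y\ne Y')\\
\le\Ent(Y\mid Z)-\Ent(Y\mid A)+c(A)+c(X\mid A)-c(X).
\end{multline*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:c}(b) to the triple $X,(A,Y),A$, and then to the triple $(A,Y),A,Z$. This gives
\begin{align*}
c(X)-c(A,Y)&\le c(X\mid A)-c(Y\mid A),\\
c(A,Y)-c(A)&\le c(A,Y\mid Z)-c(A\mid Z).
\end{align*}
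Adding and rearranging, we get
\[
c(Y\mid A)+c(A\mid Z)-c(A,Y\mid Z)\le c(A)+c(X\mid A)-c(X).
\]
Now add the second inequality of Lemma~\ref{L:c}(a), and apply part (c).
\end{proof}

\subsection{Cutting an array into blocks}\

In this subsection $X$ is a random array with rows $X_1,\dots,X_d$, whose columns are indexed by a finite totally ordered set $\Gamma$. Put
\[
\Phi(X):=\sum_{l=1}^d\Ent(X_l)-c(X).
\]
By Lemma~\ref{L:c}(a) and subadditivity of entropy, $\Phi(X)\ge0$. For an interval $I$ of $\Gamma$, let $X_I$ be the subarray formed by the columns in $I$, and let $X_{<I}$ be the one formed by the earlier columns. For a partition $\cI$ of $\Gamma$ into intervals, define
\[
\Psi(\cI):=\sum_{I\in\cI}\Phi(X_I\mid X_{<I})\ge0,
\]
where conditioning again means averaging over conditional laws. Note that $\Psi(\{\Gamma\})=\Phi(X)$.

For a pair of arrays, let $\tau_l$ be the first column in which their $l$-th rows differ, with $\tau_l=\infty$ if there is none. Let $\tau:=\min_l\tau_l$.

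\begin{lemma}\label{L:array}
Let $\cI,\cI'$ be partitions of $\Gamma$ into intervals, with $\cI'$ refining $\cI$. Fix $l$, and let $D$ be the set of pairs for which $\tau$ and $\tau_l$ lie in the same interval of $\cI$ but in different intervals of $\cI'$. Then every sub-coupling $\omega$ for $X$ satisfies
\[
\omega(D)\le\Psi(\cI)-\Psi(\cI').
\]
In particular, $\Psi$ does not increase under refinement.
\end{lemma}

\begin{proof}
We can pass from $\cI$ to $\cI'$ by cutting one interval in two at a time. For each pair in $D$, one of these cuts separates $\tau$ from $\tau_l$. So it suffices to treat a single cut $I=I_1\cup I_2$, where $I_1$ precedes $I_2$. Then $D=\{\tau\in I_1,\ \tau_l\in I_2\}$.

The terms of $\Psi$ that belong to other intervals are unchanged, and the two arrays of a pair in $D$ agree before $I$. By conditioning on $X_{<I}$ and discarding the columns outside $I$, we may suppose that $I=\Gamma$. Put $A:=X_{I_1}$, with rows $A_1,\dots,A_d$. Then
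\[
\Psi(\cI)-\Psi(\cI')=\sum_{i=1}^d\bigl(\Ent(X_i\mid A_i)-\Ent(X_i\mid A)\bigr)+c(A)+c(X\mid A)-c(X).
\]
Every term of the sum is nonnegative, and we keep only the one with $i=l$. Since $D=\{A_l=A_l',\ A\ne A',\ X_l\ne X_l'\}$, Lemma~\ref{L:cut} with $Y=X_l$ and $Z=A_l$ completes the proof.
\end{proof}

\subsection{Valuations and admissible subspaces}\

Put $s:=md$. In both of the cases (G) and (E), we shall write
\[
G_j=M_j\diag\bigl(t_{(j-1)d+1}^{-1},\dots,t_{jd}^{-1}\bigr)
\]
over a subfield $K$ of $\RR$ that carries a valuation $v$. All $h_j\times h_j$ minors of $M_j$ will have valuation $0$, and the values $W_r=v(t_r)$ will satisfy $0<W_1<\dots<W_s$.

In case (E), take $K=\QQ$ with the $p$-adic valuation, $t_r:=p^{W_r}$ and $(M_j)_{il}:=l^{\,i-1}$. The minors are Vandermonde determinants, and they are prime to $p$ because $p\ge d$.

In case (G), put $t_{(j-1)d+l}:=1/(G_j)_{1l}$. This defines $M_j$, whose first row consists of ones. Let $F$ be the field generated by the entries of all the $M_j$, and let $K:=F(t_1,\dots,t_s)$. The transcendence degree of $K$ over $\QQ$ is $d\sum_jh_j$, and that of $F$ is at most $d\sum_j(h_j-1)$. So $t_1,\dots,t_s$ are algebraically independent over $F$. Order $\ZZ^s$ lexicographically, the last coordinate being the most significant. For a nonzero polynomial $f\in F[t_1,\dots,t_s]$, let $v(f)$ be its least exponent vector, and extend $v$ to $K$. Then $W_r$ is the $r$-th standard basis vector of $\ZZ^s$. The minors are nonzero elements of $F$, so they have valuation $0$.

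The first step of the next proof is a standard fact about tropical linear spaces (see \cite[Chapter 4]{MS}).

\begin{lemma}\label{L:gap}
Let $z\in K^d\setminus\{0\}$ satisfy $G_jz=0$, and put $v(z):=\min_lv(z_l)$. Then there are at least $h_j$ indices $l\in\{2,\dots,d\}$ such that, with $r=(j-1)d+l$,
\[
W_r-W_{r-1}\le v(z_l)-v(z)\le W_r .
\]
\end{lemma}

\begin{proof}
Put $y_l:=z_l/t_{(j-1)d+l}$, so that $M_jy=0$, and let $\alpha:=\min_lv(y_l)$. This minimum is attained at least $h_j+1$ times. Indeed, suppose that a set $J$ of $h_j$ indices contains all the minimizers. By Cramer's rule, each $y_l$ with $l\in J$ is a combination of the $y_{i}$ with $i\notin J$, with coefficients of valuation $0$. Then $v(y_l)>\alpha$ for all $l$, a contradiction.

Let $l_0$ be the smallest minimizer, let $l$ be any other, and put $r=(j-1)d+l$. Then $v(z_l)=\alpha+W_r$, while $\alpha\le v(z)\le v(z_{l_0})\le\alpha+W_{r-1}$.
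\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:entropy}]
The coordinates of the values of $X$ form a finite subset of $\RR$. As $K$ is infinite, there is a $K$-linear map from the $K$-span of this set to $K$ that is injective on the set. Applying it to each coordinate preserves the entropy of $X$ and the relations $G_j(x-x')=0$. So do dilations and translations. We may thus assume that the coordinates of $X$ lie in $F[t_1,\dots,t_s]$ in case (G), and are nonnegative integers in case (E).

We now regard $X$ as an array. In case (G), row $l$ lists the coefficients of the polynomial $X_l$, and $\Gamma\subset\ZZ^s$ is a finite set containing all exponents that occur. In case (E), row $l$ lists the digits of $X_l$ in base $p$, starting from the least significant, and $\Gamma=\{0,\dots,N\}$ with $N$ large. In both cases $\tau_l=v(x_l-x_l')$ for the pair $(x,x')$.

For $r=(j-1)d+l$ with $1\le l\le d$, put $u_r:=0$ if $l=1$, and otherwise
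\[
u_r:=\omega_j(D_r),\qquad D_r:=\{W_r-W_{r-1}\le\tau_l-\tau\le W_r\}.
\]
By Lemma~\ref{L:gap}, $\sum_jh_j|\omega_j|\le\sum_ru_r$. Also $\Phi(X)+c(X)=\sum_l\Ent(X_l)\le d\Ent(X)$. It therefore suffices to prove that
\begin{equation}\label{E:goal}
\sum_{r=1}^su_r\le\Phi(X)+c(X).
\end{equation}

\emph{Case} (G). For $1\le r\le s+1$, let $\cI_r$ be the partition of $\Gamma$ according to the coordinates $r,\dots,s$. Its classes are intervals, $\cI_r$ refines $\cI_{r+1}$, and $\cI_{s+1}=\{\Gamma\}$. On $D_r$, the coordinates $r,\dots,s$ of $\tau_l-\tau$ are $1,0,\dots,0$. So $\tau$ and $\tau_l$ lie in the same interval of $\cI_{r+1}$ and in different intervals of $\cI_r$. Lemma~\ref{L:array} gives $u_r\le\Psi(\cI_{r+1})-\Psi(\cI_r)$ for every $r$. Summing, we obtain $\sum_ru_r\le\Phi(X)$.

\emph{Case} (E). Put $B_r:=(r!)^2$, and let $U$ be uniform on $\{1,\dots,B_{s+1}\}$. For $1\le r\le s+1$, let $\cI_r$ be the partition of $\Gamma$ into the level sets of $i\mapsto\lfloor(i+U)/B_r\rfloor$. Since $B_r$ divides $B_{r+1}$, the partition $\cI_r$ refines $\cI_{r+1}$.

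On $D_r$ we have $B_r\le\tau_l-\tau\le W_r$. So $\cI_r$ always separates $\tau$ from $\tau_l$, whereas $\cI_{r+1}$ does so with probability at most $\kappa_r:=W_r/B_{r+1}$. Apply Lemma~\ref{L:array} for each value of $U$, average, and sum over $r$. This gives
\begin{equation}\label{E:shift}
\sum_{r=1}^s(1-\kappa_r)u_r\le\EE\,\Psi(\cI_{s+1})\le\Phi(X).
\end{equation}
Now $u_1=0$, and $u_r\le c(X)$ for all $r$ by \eqref{E:move}. Moreover $W_r\le2B_r$, so
\[
\sum_{r\ge2}\kappa_r\le\sum_{r\ge2}\frac{2}{(r+1)^2}\le1 .
\]
Thus $\sum_r\kappa_ru_r\le c(X)$, and \eqref{E:goal} follows.
\end{proof}

\begin{remark}
The entries in (E) can be made much shorter at the cost of a factor $2$. Take instead $B_r:=3^r$ and $W_r:=B_1+\dots+B_r$. Then \eqref{E:shift} holds with $\kappa_r<1/2$, so Theorem~\ref{T:main} holds with $2d\Lambda_k$ in place of $d\Lambda_k$. For fixed $d$ and $m=O(\log k)$, the number of bits in these entries is polynomial in $k$.
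\end{remark}

\section{On the number of projections required}\label{S:number}

Fix integers $1\le h<d$ and a number $0<\varepsilon<1$. Let $m_k$ be the least $m$ for which there are $h$-dimensional subspaces $H_1,\dots,H_m$ of $\RR^d$ such that
\begin{equation}\label{E:keep}
\max_{1\le j\le m}d_{TV}(P_{H_j},Q_{H_j})\ge(1-\varepsilon)\,d_{TV}(P,Q)
\end{equation}
for all Borel probability measures $P,Q$ with $Q$ supported on at most $k$ points.

\begin{theorem}\label{T:number}
As $k\to\infty$,
\[
\frac{\lfloor d/h\rfloor}{\varepsilon}\log k-O(\log\log k)\le m_k\le\Bigl\lceil\frac{d\,\Lambda_k}{\varepsilon h}\Bigr\rceil .
\]
In particular, if $h$ divides $d$, then
\[
m_k=\frac{d}{\varepsilon h}\log k+O(\log\log k).
\]
The implied constants depend only on $d,h,\varepsilon$. The same conclusions hold if the maximum in \eqref{E:keep} is replaced by the average, or if $P$ is also required to be supported on at most $k$ points.
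\end{theorem}

The lower bound starts from the familiar parallelepiped whose vertices are split according to parity (see \cite{BL,MPS,DWTLB}). There, each edge vector is orthogonal to a group of subspaces, so the group cannot span $\RR^d$. We smooth the parallelepiped along one arithmetic progression. Each edge vector can then serve, approximately, a group of total dimension $d$. The progression is shared by all the groups, and it costs only a polynomial factor in the number of atoms.

\begin{lemma}\label{L:lower}
Let $H_1,\dots,H_m$ be any nonzero proper subspaces of $\RR^d$. Suppose that they are divided into $r$ nonempty groups, in each of which the dimensions add up to at most $d$. Then there are probability measures $P,Q$ with disjoint supports, each of size at most $4r^42^r$, such that
\[
d_{TV}(P_{H_j},Q_{H_j})\le1/r\qquad(j=1,\dots,m).
\]
\end{lemma}

\begin{proof}
Choose $u\notin\bigcup_jH_j^\perp$. For the $i$-th group we first find $w_i\notin\RR u$ such that
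\begin{equation}\label{E:w}
\pi_{H}(w_i)\in\{0,\pi_{H}(u)\}\quad\text{for every $H$ in the group}.
\end{equation}
If the group does not span $\RR^d$, take $w_i\ne0$ orthogonal to all its members. If it does, then it has at least two members, and $w\mapsto(\pi_H(w))_H$ is a bijection from $\RR^d$ onto their product. In this case, let $w_i$ have the same projection as $u$ on one member, and projection $0$ on the others. In either case $w_i$ is a nonzero vector in some $H_j^\perp$, so $w_i\notin\RR u$.

Next we rescale the $w_i$ so as to keep the two supports apart. Choose a linear functional $f$ with $f(u)=0$ and $f(w_i)\ne0$ for all $i$. Write $\|y\|$ for the distance from a real number $y$ to $\ZZ$. For each of the $2r^2$ pairs $(i,n)$ with $1\le n\le2r$, the set of $\lambda\in\RR$ with $\|\lambda nf(w_i)\|<1/(8r^2)$ has density $1/(4r^2)$. These sets do not cover $\RR$. After multiplying $f$ by a constant, we may therefore assume that $\|nf(w_i)\|\ge1/(8r^2)$ for all these pairs.

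By Dirichlet's approximation theorem, there is a positive integer $n_i\le2r$ with $\theta_i:=\|n_if(w_i)\|\le1/(2r)$. Let $b_i$ be an integer nearest to $1/(2\theta_i)$, and put $s_i:=b_in_i$. Then $1\le s_i\le8r^3$, and $f(s_iw_i)$ is within $\theta_i/2\le1/(4r)$ of $\ZZ+\frac12$.

Now let $P$ and $Q$ be the laws of
\[
Nu+\sum_{i=1}^r\xi_is_iw_i ,
\]
where $N$ is uniform on $\{1,\dots,8r^4\}$, and $\xi$ is independent of $N$ and uniform on the vectors in $\{0,1\}^r$ of even weight (for $P$) or of odd weight (for $Q$). Each support has at most $4r^42^r$ points. An even vector and an odd vector differ in an odd number of places. So, for $x$ in one support and $x'$ in the other, $f(x-x')$ is within $1/4$ of $\ZZ+\frac12$. Hence the supports are disjoint.

Finally, let $H$ belong to the $i$-th group. The vector $(\xi_a)_{a\ne i}$ has the same law for $P$ and for $Q$, and we condition on it. If $\pi_H(w_i)=0$, then the two conditional projected laws coincide. Otherwise, by \eqref{E:w}, they are the images of the laws of $N$ and $N\pm s_i$ under one and the same map. Their distance is then at most $s_i/(8r^4)\le1/r$.
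\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:number}]
Put $M:=\lceil d\Lambda_k/(\varepsilon h)\rceil$. By Theorem~\ref{T:main}, any admissible family of $M$ subspaces of dimension $h$ satisfies \eqref{E:keep}, even with the average in place of the maximum.

For the lower bound, suppose that $m\le M$ subspaces satisfy \eqref{E:keep} whenever $P$ and $Q$ are both supported on at most $k$ points. Put $q:=\lfloor d/h\rfloor$, and let $r$ be the largest integer with $4Mr^42^r\le k$. Then $r=\log k-O(\log\log k)$ and $qr\le M$. Add arbitrary $h$-dimensional subspaces, if necessary, to bring their number to $m':=\max\{m,qr\}\le M$.

Arrange the subspaces in a cycle. For each of the $m'$ starting positions, divide the next $qr$ subspaces into $r$ groups of $q$, and apply Lemma~\ref{L:lower}. Translate the $m'$ resulting pairs of measures so that all supports are disjoint. Let $P$ be the average of the first members of the pairs, and $Q$ the average of the second members. Each is supported on at most $k$ points, and $d_{TV}(P,Q)=1$. Every subspace was used for $qr$ of the pairs, so by convexity
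\[
d_{TV}(P_{H_j},Q_{H_j})\le\frac{(m'-qr)+qr\cdot\frac1r}{m'}=1-\frac{q(r-1)}{m'}\qquad\text{for all }j.
\]
By \eqref{E:keep}, $m'\ge q(r-1)/\varepsilon$. For large $k$ this exceeds $qr$, and therefore $m=m'\ge q(r-1)/\varepsilon$.
\end{proof}

\begin{remark}
Let $h$ be a proper divisor of $d$, and let $r$ be the largest integer with $4r^42^r\le k$. Given any $m\ge dr/h$ subspaces of dimension $h$, apply Lemma~\ref{L:lower} to $dr/h$ of them. This shows that \eqref{E:main} fails if $\Lambda_k$ is replaced by a number smaller than $r-1$. So, for all large $m$, the best possible value of $\Lambda_k$ lies between $\log k-4\log\log k-O(1)$ and $\log k+\log\log k+O(1)$.
\end{remark}

\section{Classification and discrete tomography}\label{S:appl}

Consider a covariate $X\in\RR^d$ with finite range and a label $Y\in\{0,1\}$. Let $L^*$ be the Bayes risk for predicting $Y$ from $X$, and let $L_j^*$ be the Bayes risk for predicting it from $\pi_{H_j}(X)$. For a finite set $F\subset\RR^d$ and a hyperplane $H_j$, the X-ray $T_jF$ is the function that assigns $\card(F\cap E)$ to each line $E$ orthogonal to $H_j$.

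\begin{proposition}
Let $H_1,\dots,H_m$ be admissible.
\begin{itemize}
\item[(a)] For every $(X,Y)$ as above,
\[
\sum_{j=1}^mh_j(L_j^*-L^*)\le\frac d2\Ent(X).
\]
\item[(b)] If the $H_j$ are hyperplanes, and $F,F'$ are finite sets whose symmetric difference has $N\ge1$ points, then
\[
\sum_{j=1}^m\|T_jF-T_jF'\|_1\ge\Bigl(m-\frac d{d-1}\log N\Bigr)N.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Write the measures $\PP(X\in\cdot\,,Y=0)$ and $\PP(X\in\cdot\,,Y=1)$ as $\lambda+\mu$ and $\lambda+\nu$, where $\lambda$ is their minimum. Then $L^*=|\lambda|$ and $L_j^*=|\lambda|+o_{H_j}(\mu,\nu)$, so Lemma~\ref{L:overlap} applies.

(b) Let $X$ be uniform on the symmetric difference, and let $\mu,\nu$ be the restrictions of its law to $F\setminus F'$ and $F'\setminus F$. Then $\|T_jF-T_jF'\|_1=N(1-2o_{H_j}(\mu,\nu))$, and we use Lemma~\ref{L:overlap} again.
\end{proof}

\section{Conclusions}

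The total relative loss
\[
\sum_{j=1}^m\Bigl(1-\frac{d_{TV}(P_{H_j},Q_{H_j})}{d_{TV}(P,Q)}\Bigr)
\]
is bounded independently of $m$ and of $P$ when $Q$ is supported on $k$ points. Under Heppes' condition the best bound is exactly $k$. For almost all subspaces of dimension $h$, and for explicit rational ones, it drops to $(d/h+o(1))\log k$. This is optimal whenever $h$ is a proper divisor of $d$. That covers lines in every dimension $d\ge2$, as well as $h=d/2$, the smallest common dimension that Heppes' condition allows.

Two questions remain open. If $h$ does not divide $d$, we have only placed the optimal leading constant between $\lfloor d/h\rfloor$ and $d/h$. We also do not know whether the term $\log\log k$ in $\Lambda_k$ can be removed when $P$ is arbitrary.

\end{document}
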